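# A Dense-Time Zielonka Theorem for Durational Higher-Dimensional Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which higher-dimensional timed automata can be distributed over a given set of processes, assuming that every action lasts at least one time unit and occupies its processes exclusively. Such an automaton has the same finite timed behaviors as a nondeterministic network of timed automata, with private clocks and local silent moves, iff its communication complexity across every bipartition of the processes is bounded by a function of the number of joint events. We prove that this is decidable and construct the network. Time is dense and the architecture is arbitrary. If actions may be instantaneous, distributability is undecidable.

## 1. Introduction

A concurrent system can be described globally, by one automaton which sees all events, or locally, by components which see only their own. Passing from local to global is a product construction. The way back is the theorem of Zielonka (1987): every regular language which is closed under commuting independent actions is accepted by a network of finite automata which communicate only during joint actions. See Genest et al. (2010) and Lehaut et al. (2026) for later constructions.

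For real-time systems, the standard local model is a network of timed automata (Alur and Dill, 1994). A global model which retains concurrency is given by the higher-dimensional timed automata (HDTA) of Fahrenberg (2018), in which actions take time and may overlap. Fahrenberg shows that their reachability is PSPACE-complete and builds large HDTA from small ones by a tensor product. Amrane et al. (2024) show that their language inclusion is undecidable.

We ask for the way back in real time: when does an HDTA describe a network? Commutation is no longer the answer. An HDTA can observe which of two unrelated events came first, whereas a network in general cannot. On the other hand, the components of a network share the flow of time, and the instant of a rendezvous is a real number known to all its participants.

Our answer is in terms of communication complexity (Yao, 1979). Divide the processes into two groups and tell both the times of all their joint events. If the system is a network, then the groups can decide whether their private behaviors fit together by exchanging a number of bits which depends only on the number of joint events. We show that this necessary condition is *sufficient* and *decidable* for durational HDTA, that is, those in which each action lasts at least one time unit and has exclusive use of its processes. The networks we construct are nondeterministic, have local silent moves, and accept the same finite behaviors as the HDTA.

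The condition is necessary whatever the components are. Hence, if a durational HDTA can be distributed using finitely many messages and arbitrary components, hybrid automata for instance, then it can be distributed using timed automata.

Durations bound the number of events per time unit, but they do not make time discrete. The proof has to overcome two obstacles. First, processes which have not met for a long time cannot tell which of their events were simultaneous. Second, acceptance may depend on fractional parts of time stamps which travel from process to process. We show that it suffices for each component to guess and hold a bounded number of these at any time.

The closest work we know is by Balaguer and Chatain (2013). For two timed automata, one of which reads the clocks of the other, they characterize when this can be avoided by copying clock values at synchronizations. They use a form of bisimulation, so neither result contains the other. Akshay et al. (2007) relate distributed timed automata to a logic which speaks about partial orders from the outset. Without joint actions, our question is a dense-time relative of the recognizability problem for automatic relations (Carton et al., 2006; Löding and Spinrath, 2019; Barceló et al., 2019), from which we borrow the use of least representatives. The finite encoding of behaviors of bounded variability goes back to Wilke (1994), and we use automorphisms of time as do Bojańczyk and Lasota (2012).

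We proceed by (1) stating the criterion, in Sect. 3; (2) overcoming the first obstacle, in Sect. 4; (3) overcoming the second, in Sects. 5 and 6; (4) proving the main result, Theorem 16, in Sect. 7; and (5) showing that decidability fails without durations, in Sect. 8.

## 2. Preliminaries

### 2.1 Higher-Dimensional Timed Automata

An *HDTA* over a finite set $\Sigma$ of actions is a structure $A=(L,l^0,L^f,\lambda,\mathrm{inv},\mathrm{exit})$. Here $L$ is a finite precubical set: each cube $l$ has lower and upper faces $\delta^0_kl$ and $\delta^1_kl$, for $1\le k\le\dim l$, of one dimension less, with $\delta_k^\nu\delta_j^{\nu'}=\delta_{j-1}^{\nu'}\delta_k^\nu$ for $k<j$. The initial cube $l^0$ and the accepting cubes in $L^f$ have dimension $0$. The label $\lambda(l)$ is a multiset of $\dim l$ actions. Both $k$th faces are labeled by $\lambda(l)$ less the same action, the *$k$th action* of $l$. The invariant $\mathrm{inv}(l)$ is a conjunction of comparisons of clocks with integers, and $\mathrm{exit}(l)$ is a set of clocks.

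A *run* starts in $l^0$ with all clocks zero. It may let time pass, move from $\delta_k^0l$ to $l$, or move from $l$ to $\delta_k^1l$. If $a$ is the $k$th action of $l$, these moves produce the *events* $a^+$ (start) and $a^-$ (termination), respectively. A move resets the exit clocks of the cube it leaves, and the current invariant must always hold. A run is accepting if it stops in $L^f$. Stopping produces the event $\mathsf{end}$.

A *schedule* is a finite multiset of events with time stamps in $\mathbb R_{\ge0}$, exactly one of them $\mathsf{end}$. We write $S(A)$ for the set of schedules of accepting runs.

An *architecture* is a set $P$ of $n$ processes with a nonempty *domain* $\mathrm{dom}(a)\subseteq P$ for each action. Put $\mathrm{dom}(a^\pm)=\mathrm{dom}(a)$ and $\mathrm{dom}(\mathsf{end})=P$. We call $A$ *durational* if in every schedule of $S(A)$ the starts and terminations can be paired into occurrences $(a^+,s),(a^-,t)$ such that

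- $t-s\ge1$, and
- occurrences with a common process have disjoint intervals $[s,t)$.

Any other positive lower bound reduces to $1$ by a change of time unit.

### 2.2 Traces

Let $\Delta$ be a finite alphabet whose letters have nonempty domains in $P$. A *cut* $(X,Y)$ is a partition of $P$ into two nonempty sets. A letter is *internal* to $X$ if its domain is contained in $X$, and *crossing* if it is internal to neither side.

The trace monoid $\mathbb T_X$ consists of the words of letters internal to $X$, modulo commutation of letters with disjoint domains. A trace is determined by its projections to the processes. We call a trace in $\mathbb T_P$ *disconnected* if it has no crossing letter for some cut, and *connected* otherwise. A set of traces is *recognizable* if it is a preimage under a morphism into a finite monoid. We use two classical results; see Diekert and Rozenberg (1995).

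**(O)** Recognizable sets are closed under Boolean operations and products. If $K$ is recognizable and all its nonempty members are connected, then $K^*$ is recognizable (Ochmański, 1985).

**(Z)** Every recognizable $R\subseteq\mathbb T_P$ is accepted by an *asynchronous automaton* (Zielonka, 1987). This consists of finite sets $Z_p$ with initial states, a map from $\prod_{p\in\mathrm{dom}(c)}Z_p$ to itself for each letter $c$, and a set of accepting tuples in $\prod_{p\in P}Z_p$.

## 3. Networks and Communication

Given a finite set of *messages*, a *timed word* is a sequence of events with non-decreasing time stamps which finishes with its only $\mathsf{end}$, and in which every other event carries a message. Its projection to $p$ keeps the events whose domain contains $p$.

**Definition 1.** A *network* consists of a finite set of messages, finite sets $Q_p$ for $p\in P$, a set $F\subseteq\prod_pQ_p$, and arbitrary sets $K_{p,q}$ of timed words for $q\in Q_p$. It accepts the schedule of a timed word if, for some $f\in F$, the projection of the word to each $p$ lies in $K_{p,f_p}$.

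It is a *network of timed automata* if each $Q_p$ is the set of locations of a timed automaton with silent transitions, and $K_{p,q}$ is the set of timed words of the runs which stop in $q$. A set of schedules is *distributable* if it is the set accepted by a network of timed automata.

The latter notion is the usual synchronized product of timed automata with disjoint sets of clocks. Silent moves are local, so there are no hidden synchronizations.

Given a cut $(X,Y)$, write a schedule as $\sigma+u+v$, where $\sigma$ contains the crossing events, $u$ those internal to $X$, and $v$ those internal to $Y$. For a set $S$ of schedules and fixed $\sigma$, the *row* of $u$ is $\{v\mid\sigma+u+v\in S\}$.

**Definition 2.** $S$ has *bounded communication* if for every cut and every $k$ there is $r$ such that, for each $\sigma$ with at most $k$ events, there are at most $r$ different rows.

**Proposition 3.** *The set accepted by any network has bounded communication.*

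*Proof.* Fix a cut and $\sigma$ with $k$ events. The *transcript* of an accepted timed word is its subsequence of crossing events, with their messages, together with the tuple $f$ used to accept it. There are $2^{O(k)}$ transcripts.

Suppose that $\sigma+u+v$ and $\sigma+u'+v'$ are accepted with the same transcript. Between consecutive crossing events, merge by time the events of the first word internal to $X$ with those of the second internal to $Y$. The resulting word shows that $\sigma+u+v'$ is accepted. Hence the row of $u$ is determined by the set of transcripts with which $u$ occurs. ∎

**Example 4.** Three users each print once, for one time unit. With three printers, the HDTA is a full cube and is clearly distributable. With two printers, it is the hollow cube of Fahrenberg (2018). Let the run end at time $3$, let the first user start at $s\in[0,1]$, and let the other two start at $t\in[1,2]$. The schedule is accepted iff $s+1\le t$. Different $s$ give different rows, so no network accepts the schedules of the hollow cube.

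**Example 5.** Let $a$ belong to process 1, $b$ to process 2, and $c$ to both, with durations $1$, $2$ and $1$. Process 2 starts $b$ before time $1$ and repeats it without pause. A single $c$ starts as soon as the last $b$ terminates. Process 1 may perform $a$ any number of times, but each $a$ must lie within one occurrence of $b$.

This again constrains the relative timing of independent actions. But the start of $c$ determines everything process 2 has done, so there are at most two rows. To implement the system, process 1 *guesses* when the first $b$ starts, mimics the sequence of $b$s by silent moves, and checks its guess at $c$. Section 6 generalizes this idea.

## 4. Words of Steps

This section does not involve clocks. A *step* on $X\subseteq P$ is a set of letters of $\Delta$ whose domains partition $X$. The steps freely generate a submonoid $V_X\subseteq\mathbb T_X$, whose elements we call *words*. A trace of $\mathbb T_X$ is a word iff its projections to the processes of $X$ have equal length and every letter occurrence has the same position on all its processes.

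For $u\in V_X$ and $v\in V_Y$ of equal length, with $X$ and $Y$ disjoint, we write $u\otimes v$ for their product, which lies in $V_{X\cup Y}$. All morphisms named below go into finite monoids.

Call $W\subseteq V_P$ *separable* if for every cut and all $x,y\in V_P$ there is $r$ such that, for every $\ell$, the words $u\in V_X$ of length $\ell$ give at most $r$ different sets
$$\{v\in V_Y\mid |v|=\ell,\ x(u\otimes v)y\in W\}.$$
We will show that a regular separable set agrees on $V_P$ with a recognizable set of traces.

For a morphism $\mu$ on $V_P$ and a cut $(X,Y)$, put $u\equiv_Xu'$ if $|u|=|u'|$ and $\mu(u\otimes v)=\mu(u'\otimes v)$ for all $v\in V_Y$ of that length. This is a congruence on $V_X$. Call $\mu$ *separable* if each $\equiv_X$ has a bounded number of classes per length. The syntactic congruence of a regular set is determined by finitely many contexts $(x,y)$, so a regular set is separable iff its syntactic morphism is.

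**Lemma 6.** *Separability of $\mu$ is decidable. If it holds, then for each cut $(X,Y)$ there is a separable morphism $\mu_X$ on $V_X$ such that, for words of equal length, $\mu_X(u)=\mu_X(u')$ iff $u\equiv_Xu'$.*

*Proof.* Relations accepted by finite automata reading words of equal length in parallel are effectively closed under Boolean operations and quantification. Hence $\equiv_X$ is such a relation, and the lexicographically least members of its classes form a regular language. This language has a bounded number of words per length iff no path in its trim deterministic automaton meets two different simple cycles, which is decidable.

Suppose $\mu$ is separable, and number the classes of each length in the order of their least members. The words with a given number form a regular language. Let $\mu_X$ be the product of the syntactic morphisms of these finitely many languages. If $u\equiv_Xu'$, then $xuy$ and $xu'y$ always have the same number, so $\mu_X(u)=\mu_X(u')$. Conversely, words with the same image and length have the same number and are thus equivalent.

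Finally, if $X=X_1\sqcup X_2$ and $u\equiv_{X_1}u'$, then $u\otimes v\equiv_Xu'\otimes v$ for all $v\in V_{X_2}$ of the same length. So $\mu_X$ is separable. ∎

We now prove the following by induction on $|P|$.

> **(A)** For every separable $\mu$ there is a morphism $g$ on $\mathbb T_P$ such that $g(z)$ determines $\mu(z)$ for $z\in V_P$.

For one process, $V_P=\mathbb T_P$. For the next three lemmas, let $|P|\ge2$, fix a separable $\mu$, and assume (A) for fewer processes.

**Lemma 7.** *There is a morphism $h$ on $\mathbb T_P$ such that $\mu(z)=\mu(z')$ whenever $z,z'\in V_P$, $h(z)=h(z')$, and $z$ is disconnected.*

*Proof.* Fix a cut. Replacing first $u$ and then $v$, we see that $\mu(u\otimes v)$ is determined by $\mu_X(u)$, $\mu_Y(v)$ and the length. For given values of $\mu_X(u)$, $\mu_Y(v)$ and $\mu(u\otimes v)$, the possible lengths are those of a regular language and hence ultimately periodic. So the length may be replaced by its image in a suitable finite quotient of $(\mathbb N,+)$.

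Let $h$ record the set of letters of a trace and, for every cut, the following: the image in this quotient of the length of the projection to one fixed process, and the values of the morphisms given by (A) for $\mu_X$ and $\mu_Y$ on the subtraces of letters internal to $X$ and to $Y$. If $h(z)=h(z')$ and $z$ does not cross a cut, then neither does $z'$, and the claim follows. ∎

Let $d$ be the size of the target of $h$, and $N=d!$. To *lengthen* a word of $V_X$ by $D$ is to replace it by a word of $V_X$ which has the same $h$-image and is $D$ steps longer. For $D=0$ we change nothing. Lengthening is possible whenever $N$ divides $D$ and the word has length at least $d$: two of its first $d+1$ prefixes have the same image, and we repeat the factor between them.

Let $z\in V_P$ be factored as $z=xy$ in $\mathbb T_P$. The *level* of a process is the length of its projection of $x$. Let $t_1<\dots<t_r$ be the levels, $G_i$ the group of processes of level $t_i$, and $J_i=\{t_i-d+1,\dots,t_i+d\}$. The factorization is *clean* if

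- all levels are congruent modulo $N$,
- each $J_i$ consists of positions of $z$, and
- no letter at a position in $J_i$ involves both $G_i$ and another group.

For $i<j$, a letter involving $G_i$ and $G_j$ at a position in $(t_i,t_j]$ would belong to both $x$ and $y$. So in a clean factorization,
$$\text{no letter involving }G_i\text{ and }G_j\text{ has its position in }(t_i-d,\ t_j+d].\tag{1}$$

The part of $z$ on $G_i$ at $J_i$ is thus a word. Its first half is a suffix of $x$, and its second half is a prefix of $y$. For each $i$, lengthen the first half by $t_r-t_i$ and the second by $t_i-t_1$. This turns $x$ and $y$ into traces $\bar x$ and $\bar y$ with the same $h$-images. Both are words: the untouched letters of $x$ keep their positions, and an untouched letter of $y$ at position $s$ of $z$ gets position $s-t_1$ on all its processes.

**Lemma 8.** *If $z=xy$ is clean, then $\mu(z)=\mu(\bar x)\mu(\bar y)$.*

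*Proof.* For $r=1$ nothing has changed. Let $r\ge2$, $D=t_r-t_1$, and $F_j=G_1\cup\dots\cup G_j$. We pass through a sequence $z_1,z_1',z_2,z_2',\dots,z_r$, each obtained from $z$ by lengthening some parts by $D$.

In $z_j$ these are the part on $F_j$ at $J_j$ and the parts on $G_i$ at $J_i$ for $i>j$, the latter lengthened as in $\bar x\bar y$. In $z_j'$, the part on $F_j$ is taken at $J_{j+1}$ instead. We may take $z_1=\bar x\bar y$. By (1) these parts are words, and every other letter lies before them on all its processes or after them on all its processes. Hence all $z_j$ and $z_j'$ are in $V_P$.

The words $z_j$ and $z_j'$ differ only in the factor at positions $(t_j-d,\ t_{j+1}+d+D]$. By (1), no letter there connects $F_j$ to its complement. The two factors agree on the complement and have the same $h$-image on $F_j$. So $\mu(z_j)=\mu(z_j')$ by Lemma 7.

The words $z_j'$ and $z_{j+1}$ differ only at positions $(t_{j+1}-d,\ t_{j+1}+d+D]$, where $z_j'$ is disconnected. On $F_{j+1}$ both factors are lengthenings of the same word, and elsewhere they agree. So $\mu(z_j')=\mu(z_{j+1})$ by Lemma 7.

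Finally, $z_r$ arises from $z$ by lengthening the whole factor at $J_r$, which is disconnected. So $\mu(z_r)=\mu(z)$. ∎

A *block* is a word in $V_P$ of length at least $2d$ which is disconnected or shorter than $4d$. A trace $y$ *imitates* a block $\beta$ if

1. $h(y)=h(\beta)$, and $y=\beta$ if $\beta$ is connected;
2. each projection of $y$ has length at least $2d$ and congruent to $|\beta|$ modulo $N$;
3. on each process, $y$ and $\beta$ have the same last $d$ letters;
4. on each process, $y$ and $\beta$ have the same first $d$ letters.

**Lemma 9.** *If $z=y_1\cdots y_k\in V_P$ and each $y_i$ imitates a block $\beta_i$, then $\mu(z)=\mu(\beta_1)\cdots\mu(\beta_k)$.*

*Proof.* We use induction on $k$, and do not require condition 4 of $y_1$. The case $k=1$ follows from condition 1 and Lemma 7.

For $k\ge2$ we claim that the factorization into $x=y_1$ and $y=y_2\cdots y_k$ is clean. The first two requirements follow from condition 2. For the third, let a letter $c$ involve $p$ and $q$, and suppose that its $j$th occurrence in $y_2$ is the $s$th letter on $p$, with $s\le d$. By condition 4 the same holds in $\beta_2$. As $\beta_2$ is a word, this occurrence is also the $s$th letter on $q$ in $\beta_2$, and hence in $y_2$. As $z$ is a word, $p$ and $q$ have the same level. The last $d$ letters of $y_1$ are treated symmetrically. This proves the claim.

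If $\beta_1$ is connected, then $y_1$ is a word, so all levels agree. If $\beta_2$ is connected, then $y_2$ is a word, any two processes sharing one of its letters have the same level, and again all levels agree. In these cases nothing is lengthened.

In every case, then, $\mu(\bar x)=\mu(\beta_1)$ by condition 1 and Lemma 7. Also $\bar y=y_2'y_3\cdots y_k$, where $y_2'$ satisfies conditions 1–3 for $\beta_2$. Lemma 8 and the induction hypothesis finish the proof. ∎

**Proposition 10.** *If $W\subseteq V_P$ is regular and separable, then one can construct an asynchronous automaton which accepts a word of $V_P$ iff it lies in $W$.*

*Proof.* We first complete the induction for (A). Let $K_m$ be the set of traces which imitate a block of $\mu$-value $m$. It is the union of a finite set and of classes of a congruence of finite index, hence recognizable. Let $C_m$ be the set of connected traces in $\bigcup_{m'm''=m}K_{m'}K_{m''}$, and put
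$$E_m=\bigcup\{C_{m_1}\cdots C_{m_k}\mid k\ge0,\ m_1\cdots m_k=m\}.$$
This set arises by substituting the sets $C_{m'}$ into a regular expression. Every star in it is applied to a set whose nonempty members are connected, so $E_m$ is recognizable by (O). Hence so is
$$R_m=E_m\ \cup\bigcup_{m'm''=m}E_{m'}K_{m''}\ \cup\ \{z\in V_P\mid |z|<2d,\ \mu(z)=m\}.$$

By Lemma 9, $R_m\cap V_P\subseteq\mu^{-1}(m)$. Conversely, divide a word of length at least $2d$ into factors with lengths in $[2d,4d)$, and merge adjacent factors as long as their product is disconnected. This yields blocks of which any two consecutive ones have a connected product. Grouping them in pairs shows that $R_m\cap V_P=\mu^{-1}(m)$. A morphism recognizing all $R_m$ proves (A).

Applying (A) to the syntactic morphism of $W$ and then (Z) shows that the automaton exists. It can be found by enumeration, since agreement with $W$ on $V_P$ is an equality of regular languages. ∎

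## 5. Slots and Phases

Until the end of Sect. 7, fix a durational HDTA $A$. Let $S=S(A)$, and let $M\ge1$ bound the absolute values of its constants. The *slot* of a time $t$ is $\lfloor t\rfloor$, and its *phase* is $t-\lfloor t\rfloor$.

Call a schedule *sparse* if each process takes part in at most one termination and one start per slot, and no event has a later slot than $\mathsf{end}$. Its slots are those from $0$ to that of $\mathsf{end}$, and each holds at most $2n+1$ events. Its *frame* is what remains when phases are forgotten. All schedules in $S$ are sparse. In them, a termination comes no later than a start on the same process in the same slot.

An *array* is a finite sequence of slots, each holding a label from a fixed finite set and a tuple of phases of bounded length. Its *$m$-type*, for $m\ge1$, is the string whose $i$th letter gives the label of slot $i$ and the order type of $0$ and the phases in slots $i-m,\dots,i$. Order types always include equalities. The $m$-types form a regular language: if consecutive letters agree on the slots they both describe, then by density phases can be chosen slot by slot.

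A set of arrays is *regular* if, for some $m$, it consists of the arrays whose $m$-type lies in a regular language. Regular sets are effectively closed under Boolean operations, and their emptiness is decidable. We view sparse schedules as arrays.

**Lemma 11.** *$S$ is effectively regular, with $m=M$. In particular, membership of a sparse schedule depends only on its frame, its events of phase $0$, and the order of the phases of events at most $M$ slots apart.*

*Proof.* A finite automaton guesses a run of $A$, sorting the events of a slot by phase and guessing the order of simultaneous ones. It stores the current cube and, for each clock, either the event at which it was last reset or the fact that this was more than $M$ slots ago. Time $0$ counts as an event of phase $0$.

In the second case the clock exceeds $M$. In the first, its comparison with an integer at the current event is determined by the difference of the two slots and the order of the two phases. Invariants are convex, so it suffices to check them at the beginning and end of each stay in a cube. ∎

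Let $w$ be sparse, $(X,Y)$ a cut, and $\theta,\theta'\in(0,1)$. Suppose that no crossing event has phase $\theta$, and that no phase of $w$ other than $\theta$ lies in the closed interval between $\theta$ and $\theta'$. Changing $\theta$ to $\theta'$ in the events internal to $X$ is a *shift*. We call $S$ *shift-invariant* if no shift changes membership in $S$.

**Lemma 12.** *Shift-invariance of $S$ is decidable, and it follows from bounded communication.*

*Proof.* Write $w$, its shift, $\theta$ and $\theta'$ as one array, repeating $\theta$ and $\theta'$ in every slot. By Lemma 11, the counterexamples form a regular set. This gives decidability.

Now consider a shift of $w=\sigma+u+v$. Choose an open interval $J\subseteq(0,1)$ which contains $\theta$ and $\theta'$ and no other phase of $w$. Identify $J$ with $\mathbb R$ by an increasing bijection, and let $g_s$ act on phases as translation by $s$ inside $J$ and as the identity outside.

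Each $g_s$ fixes $\sigma$ and, by Lemma 11, preserves $S$. Hence it maps the row of any $u'$ to the row of $g_su'$, and $\mathbb R$ acts on the set of rows for $\sigma$. If there are $r<\infty$ rows, then $g_s=(g_{s/r!})^{r!}$ fixes each of them. So $u$ and $g_su$ have the same row. Take $s$ with $g_s\theta=\theta'$. ∎

## 6. Local Certificates

Put $b=(M+1)(2n+1)$ and $B=1+2b(b+1)^n$. A *marking* $H$ of a sparse schedule $w$ gives, for each process $p$ and slot $i$, a set $H_p(i)$ of at most $B$ phases. This set must contain $0$ and the phases of the events of $p$ in slot $i$. Put $H_p(-1)=\emptyset$.

The *report* of $p$ in slot $i$ consists of the order type of the pair $(H_p(i-1),H_p(i))$ and the list of events of $p$ in that slot, each with the rank of its phase in $H_p(i)$. There are finitely many possible reports, and they never compare the sets of different processes.

Let $\Delta$ consist of the events and, for each $p$, its reports and an idle letter, these with domain $\{p\}$. We encode $(w,H)$ by a word $\alpha(w,H)\in V_P$ with three steps per slot: the reports, the terminations, and the starts, the last two padded with idle letters. A final step contains $\mathsf{end}$. Put
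$$\mathit{Bad}=\{\alpha(w,H)\mid w\text{ sparse},\ w\notin S,\ H\text{ a marking of }w\}.$$

**Lemma 13.** *$\mathit{Bad}$ is effectively regular. If $S$ has bounded communication, then $\mathit{Bad}$ is separable.*

*Proof.* The pairs $(w,H)$ with $w\notin S$ form a regular set of arrays. The word $\alpha(w,H)$ is obtained from the $M$-type by substituting a word for each letter. This proves the first claim.

A *filling* of a word attaches a set of at most $B$ phases to each report and a phase to each event. It is *correct for $p$* if the letters of $p$ follow the pattern prescribed by $\alpha$, its sets contain $0$, and its reports are true. A word is in $\mathit{Bad}$ iff it has a filling which is correct for all $p$ and whose schedule is not in $S$. Both properties are preserved by increasing bijections of $[0,1)$.

Fix a cut and $x,y\in V_P$. Up to such bijections, the pair $(x,y)$ has finitely many fillings $\rho_1,\dots,\rho_m$. Fix $\ell$. All crossing events of a word $x(u\otimes v)y$ with $|u|=|v|=\ell$ lie in $x$ or $y$. So $\rho_i$ determines the crossing part $\sigma_i$ of the schedule. Its size does not depend on $\ell$, so it has at most $r$ rows, with $r$ independent of $\ell$.

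Consider the fillings of $u$ which, together with some $\rho_i$, are correct for all $p\in X$. Each determines the events internal to $X$, and thus a row for $\sigma_i$. Call the set of all pairs $(i,\text{row})$ so obtained the *signature* of $u$.

Then $x(u\otimes v)y\in\mathit{Bad}$ iff, for some pair in the signature, $v$ has a filling which together with $\rho_i$ is correct for all $p\in Y$ and gives a $Y$-part outside the row. This depends on $u$ only through its signature, and there are at most $2^{mr}$ signatures. ∎

The next lemma is the heart of the dense-time argument. With the right marking, the reports determine membership, although nothing forces different processes to have marked the same phases.

**Lemma 14.** *If $S$ is shift-invariant, then every $u\in S$ has a marking $H$ with $\alpha(u,H)\notin\mathit{Bad}$.*

*Proof.* **The marking.** Call the nonzero phases of $u$ *colors*. A color is *alive* in slot $i$ if an event in one of the slots $i-M,\dots,i$ has it. At most $b$ colors are alive in any slot. A set $\Theta$ of colors *covers* a slot if one of its members is alive there.

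Let $i^+(\Theta)$ be the first slot $\ge i$, and $i^-(\Theta)$ the last slot $\le i$, which $\Theta$ does not cover, where these exist. For every $p$, let $H_p(i)=H(i)$, where
$$H(i)=\{0\}\cup\{c\mid c\text{ is alive in }i^+(\Theta)\text{ or }i^-(\Theta)\text{ for some }\Theta\text{ with }|\Theta|\le n\}.$$
Taking $\Theta=\emptyset$ shows that $H(i)$ contains the colors alive in slot $i$.

To bound its size, compute $i^+(\Theta)$ as follows. Start with $\Theta'=\emptyset$. While $\Theta$ covers $i^+(\Theta')$, add to $\Theta'$ a color of $\Theta$ which is alive there. This stops at $i^+(\Theta)$ after at most $n$ additions, with at most $b$ choices each. So $i^+(\Theta)$ takes at most $1+b+\dots+b^n\le(b+1)^n$ values, and likewise $i^-(\Theta)$. Hence $|H(i)|\le B$.

Suppose now that $\alpha(w,H')=\alpha(u,H)$. We must show that $w\in S$. The schedules $u$ and $w$ have the same frame and the same events of phase $0$. We disregard the latter from now on. The color of an event always refers to $u$.

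Call two events *linked* if they share a process and there is a slot $j$ such that the color of each belongs to $H(i)$ for all $i$ between its own slot and $j$, inclusive. The reports of the common process identify equal phases in consecutive slots and order the phases in slot $j$. Therefore
$$\text{the phases of linked events compare in }w\text{ as they do in }u.\tag{2}$$

The *life* of an event is the maximal interval of slots which contains its slot and throughout which its color is alive. Events at most $M$ slots apart have intersecting lives. Events of the same color have equal or disjoint lives.

**Claim.** *Let $Z$ be a nonempty set of events with the same phase in $w$. If the graphs "have intersecting lives" and "share a process" on $Z$ are both connected, then all events of $Z$ have the same color.*

By (2), linked events of $Z$ have the same color. The union of the lives in $Z$ is an interval $U$.

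Suppose first that $U$ is covered by at most $n$ colors of events of $Z$. Take a minimal such set $\Theta$ and $c\in\Theta$. For every $i\in U$, one of $i^\pm(\Theta\setminus\{c\})$ lies in $U$, and $c$ is alive there. So $c\in H(i)$ throughout $U$. An event of $Z$ of color $c$ is therefore linked to every event of $Z$ with which it shares a process. By connectedness, all of $Z$ has color $c$.

Suppose next that there is no such cover, and let $i_0=\min U$. Choose $e_1,\dots,e_{n+1}\in Z$ in turn as follows. For $0\le s\le n$, let $\Theta_s$ be the set of colors of $e_1,\dots,e_s$. Then $j_s=i_0^+(\Theta_s)$ lies in $U$, and we take an event $e_{s+1}$ whose life contains $j_s$. Its color is not in $\Theta_s$.

For $i_0\le i\le j_s$ we have $i^+(\Theta_s)=j_s$. So the color of $e_{s+1}$ belongs to $H(i)$ on $[i_0,j_s]$, and also throughout the life of $e_{s+1}$. Two of the $n+1$ events share a process. They are linked, with $j=i_0$, but have different colors. This contradiction proves the claim.

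**Deforming $w$ into $u$.** Call two events *neighbors* if they share a process and have intersecting lives. Let $K$ be the set of schedules which have the frame and the phase-$0$ events of $u$, and in which the phases of neighbors compare as in $u$. Neighbors are linked, so $w\in K$. A *piece* is a connected component of the graph of equally colored neighbors. All events of a piece have the same life, and they have the same phase in any schedule of $K$.

A *class* of a schedule in $K$ is the set of all its events of one nonzero phase. A *split* of a class is a partition into nonempty sets $Z_1,Z_2$ such that

- no life in $Z_1$ meets a life in $Z_2$, or
- no event of $Z_1$ shares a process with an event of $Z_2$.

Moving the phase of $Z_1$ slightly up or down keeps the schedule in $K$, since no neighbors are separated. It also preserves membership in $S$. In the first case this is Lemma 11. In the second case the move is a shift, with $X$ the set of processes involved in $Z_1$.

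Let $Z$ be a union of pieces inside a class of $w$. If both graphs of the claim are connected on $Z$, then its events have one color, hence one life, and $Z$ is a single piece. Otherwise $Z$ has a split. Repeated splitting thus turns $w$ into a schedule $w^\circ\in K$ in which every class is a single piece, without changing membership in $S$. The same argument, with $(u,H)$ in the role of $(w,H')$, gives such a schedule $u^\circ\in K\cap S$.

Both $u^\circ$ and $w^\circ$ order the pieces linearly by phase. We can pass from the first order to the second by transposing adjacent pieces which the two orders rank differently. There are no neighbors across two such pieces, so they have disjoint lives or no common process. The schedule in which their phases coincide therefore has a split, and moving up or down gives the orders before and after the transposition. By Lemma 11, membership depends only on the order. Hence $w^\circ\in S$, and so $w\in S$. ∎

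## 7. Distributability is Decidable

**Lemma 15.** *If $S$ is shift-invariant and $\mathit{Bad}$ is separable, then one can construct a network of timed automata which accepts $S$.*

*Proof.* By Proposition 10 and complementation, there is an asynchronous automaton $\mathcal Z$ which accepts a word of $V_P$ iff it is not in $\mathit{Bad}$. Component $p$ stores the state of $p$ in $\mathcal Z$. It has two banks of $B$ clocks, used in alternate slots.

At time $i$, the component silently guesses its report for slot $i$, in agreement with the preceding report on the size of $H_p(i-1)$. It then makes one silent move for each element of $H_p(i)$: the first at time $i$, the others at strictly increasing times before $i+1$. Each move resets its own clock in the current bank, and the phases of these moves define $H_p(i)$.

At time $i+\theta$, a clock reset at time $i-1+\theta'$ has value $1+\theta-\theta'$. Comparing the clocks of the other bank with $1$ therefore verifies the reported order type. The component performs exactly the listed events, each without delay after the silent move named in the report, and a termination before a start.

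The component feeds its letters to $\mathcal Z$ in the order prescribed by $\alpha$. Reports and idle letters are processed silently. The message of an event is the tuple of $\mathcal Z$-states of its participants. Each participant checks its own entry and computes its new state.

When the other listed events are done and $\mathsf{end}$ is due, the component enters a final location in which time cannot pass. The set $F$ consists of the tuples of final locations whose states lead to acceptance on the letter $\mathsf{end}$. Elements of the last set $H_p(i)$ beyond the phase of $\mathsf{end}$ are never visited, but by density they can be chosen so that the report is true.

If the network accepts $w$, then $w$ is sparse, and the runs of the components define a marking $H$ such that $\mathcal Z$ accepts $\alpha(w,H)$. This word is not in $\mathit{Bad}$, so $w\in S$. Conversely, let $u\in S$. Order its events by time, with terminations before simultaneous starts and $\mathsf{end}$ last, and let the components guess the marking of Lemma 14. Then the network accepts $u$. ∎

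**Theorem 16.** *For a durational HDTA $A$ over any architecture, the following are equivalent:*

1. *$S(A)$ is accepted by a network of timed automata;*
2. *$S(A)$ is accepted by a network with arbitrary components;*
3. *$S(A)$ has bounded communication.*

*It is decidable whether these conditions hold. If they do, a network of timed automata can be constructed.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Proposition 3. By Lemmas 12 and 13, condition 3 implies that $S$ is shift-invariant and $\mathit{Bad}$ is separable. These two properties imply 1, effectively, by Lemma 15. They are decidable by Lemmas 6, 12 and 13. ∎

Apart from durationality, the automaton $A$ enters the proof only through Lemma 11. That lemma holds, with the same proof, for timed automata over start and termination events without silent transitions. So Theorem 16 also applies to durational specifications of this kind, including products of such automata with shared clocks.

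## 8. Instantaneous Actions

Without durations, decidability is lost. The reduction follows a pattern of Finkel (2006).

**Proposition 17.** *If actions may be instantaneous, it is undecidable whether $S(A)$ is distributable, even for one-dimensional $A$ and two processes without joint actions.*

*Proof.* Universality of timed automata on finite words with strictly increasing time stamps is undecidable (Alur and Dill, 1994; Alur and Madhusudan, 2004). Let $T$ be a timed automaton. Assign its actions and a new action $b$ to process 1, and a new action $c$ to process 2.

Let $U$ be the set of schedules of instantaneous actions in which, no later than $\mathsf{end}$, process 2 performs one $c$ and process 1 performs, at strictly increasing times, a word over the actions of $T$ followed by $b$. Let $S'\subseteq U$ consist of the schedules in which $T$ accepts this word or $c$ occurs strictly before $b$. A timed automaton accepts $S'$. Turning its edges into instantaneous $1$-cubes, as in Fahrenberg (2018), gives $A$ with $S(A)=S'$.

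If $T$ is universal, then $S'=U$, which is distributable. Otherwise fix a rejected word with all time stamps at most $t$, and put $\mathsf{end}$ at $t+1$. Different times for $b$ in $(t,t+1)$ give different rows, so $S'$ is not distributable by Proposition 3. ∎

## 9. Conclusion

For durational HDTA, unbounded communication between two groups of processes is the only obstacle to distribution, and its presence can be decided. Together with Proposition 17, this supports Fahrenberg's view that actions in concurrent real-time models should take time.

Unlike Zielonka's automata, our networks are nondeterministic, and a run with a wrong guess may block. We have not determined when a deterministic network exists, nor the exact complexity of the decision problem. We also leave open whether the characterization extends to deterministic automata with instantaneous actions.
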